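\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wt}{\widetilde}

\title{Online Identification of the Preform in Resin Transfer Moulding\\ from a Single Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In resin transfer moulding, every preform is different and can be filled only once, so online estimation must work from a single filling. We prove that one filling is enough. We add to the pressure profile on the gate an arbitrarily small random dither, which leaves the flow front at every control instant unchanged. With probability one, the resin flux through the gate up to time $t$ then determines the region filled by time $t$, together with its permeability tensor and porosity, up to a change of variables fixing the gate. Conversely, it determines nothing more. For isotropic permeabilities the change of variables is the identity. The gate may be arbitrarily small, the shape of the cavity is unknown, and no in-mould sensors are used. The coefficients need only be bounded and measurable, subject to unique continuation. This condition is automatic in two dimensions, and holds in every dimension for piecewise Lipschitz permeabilities, such as those produced by race tracking. The result concerns exact data, and requires a gate whose pressure can vary in space as well as in time.
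\end{abstract}

\section{Introduction}

In resin transfer moulding (RTM), a composite part is made by driving liquid resin from one or more gates through a dry fibre preform held in a closed mould. The quality of the part depends on the path taken by the flow front, and hence on the permeability and porosity of the preform. These vary from part to part, most severely through \emph{race tracking}, in which gaps along the edges of the preform act as highly permeable channels. Since impregnation is irreversible, anything that is to be learned about a particular preform from its flow must be learned during its one filling.

A substantial literature addresses this estimation problem computationally. Iglesias et al.~\cite{IPT} formulated it as a Bayesian inverse problem, Matveev et al.~\cite{Matveev} estimated permeability and porosity from experimental data, and Causon et al.~\cite{Causon} developed an adjoint-based approach. Wright et al.~\cite{Wright} coupled online estimation of race-tracking strengths to gate-pressure control, and proved that the filled region depends on the gate pressures only through their time averages. These works fit a model to the data. They leave open whether the data from a filling determine the preform, even in principle, and which part of it is determined at a given time.

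For steady flow, the corresponding question is Calder\'on's problem. In the plane it was solved for bounded measurable tensors by Astala et al.~\cite{ALP}. In higher dimensions, uniqueness for smooth tensors from one boundary patch was obtained recently~\cite{OAI1,CFKU}. There are also results for piecewise polynomial and piecewise constant tensors~\cite{Carstea,Garde}, while uniqueness fails for general bounded measurable conductivities in three dimensions~\cite{OAI2}. These results do not settle the RTM problem. There the porosity is also unknown, the permeability has jumps in unknown places, and the domain changes with every measurement and is bounded by a front that may be singular.

Closest to the present work is the inverse obstacle problem of C\^arstea et al.~\cite{CLLOZ}. They show that linearising the obstacle problem gives the Dirichlet-to-Neumann map of the non-contact set, and they recover the obstacle from a ray of boundary data. In the language of RTM, this determines a Lipschitz porosity from one filling when the permeability is the identity, the cavity is known and smooth, and its whole boundary is the gate. It does not address an unknown permeability.

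In the present work, we show that one filling determines the permeability tensor, the porosity and the geometry simultaneously, on exactly the region that the resin has reached. The average-pressure theorem of~\cite{Wright} says that a fluctuation of the gate pressure with zero mean has no lasting effect on the front. Such fluctuations are therefore useless for control, but for the same reason they are freely available for estimation. We use them to construct, from the gate data, the operation of multiplying two functions on the unseen flow front.

Several ingredients have precedents. Encoding many inputs in one time signal is a known device for evolution equations on a fixed domain~\cite{Kian}. Recovering exactly the region reached by time $t$, and recovering a space from an algebra of functions, are themes of Belishev's boundary control method~\cite{Bel1,Bel2}. Labelling points by the values of harmonic functions is the Poisson embedding of Lassas et al.~\cite{LLS}.

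The paper proceeds as follows. Section~\ref{sec:model} sets out the model and the observations. Section~\ref{sec:ident} constructs the dither and describes the result, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} discusses limitations. The formal statement, Theorem~\ref{thm:main}, and its proof are in Appendix~\ref{app}.

\section{Mathematical Modelling of Mould Filling}\label{sec:model}

We use the quasi-static Darcy model of~\cite{Wright}, with unit viscosity. We allow the porosity to vary in space, and the injection pressure to vary over the gate.

\subsection{Governing equations}

A \emph{mould} is a triple $(D,K,\phi)$. The cavity $D\subset\R^d$, $d\ge2$, is a bounded Lipschitz domain. The symmetric permeability tensor $K$ and the porosity $\phi$ are measurable, bounded and uniformly positive. The \emph{gate} $\Gamma\subset\partial D$ is a finite disjoint union of bi-Lipschitz images of a closed $(d-1)$-dimensional ball. When two moulds are compared, they have the same gate and their cavities coincide near it.

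The pressure satisfies $Lp:=\nabla\cdot(K\nabla p)=0$ in the filled region $\Omega_t$. It equals $a(t)$ on $\Gamma$, vanishes on the front, and has no flux through the walls. The front has normal velocity $-\phi^{-1}K\nabla p\cdot n$, and the mould is initially dry. A vent has no effect until resin reaches it, so we omit it. The schedule $t\mapsto a(t)$ is measurable and bounded with values in the Lipschitz functions on $\Gamma$, and $0<a_{\min}\le a\le a_{\max}$.

Write $M=\overline D$. Open sets, closures and boundaries of subsets of $M$ are taken relative to $M$. Put
\[
E(v,z)=\int_D K\nabla v\cdot\nabla z\,dx .
\]
For open $O\subset M$, let $H^1_0(O)$ be the closure in $H^1(D)$ of the functions with compact support in $O$. We call $v\in H^1_{\rm loc}(O)$ \emph{harmonic in $O$} if $E(v,z)=0$ for all such compactly supported $z$. This includes the no-flow condition on $O\cap\partial D$. Lipschitz functions on $\Gamma$ are extended to $\R^d$, and ``$v=g$ on $\Gamma$'' means that $v-g$ agrees near $\Gamma$ with an element of $H^1_0(M\setminus\Gamma)$.

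As in~\cite{EJ,Wright}, the flow is defined through the time-integrated pressure. With $\sigma(t)=\int_0^ta(r)\,dr$, let
\begin{equation}\label{eq:obst}
u_t=\operatorname{argmin}\Big\{\tfrac12E(u,u)+\int_D\phi u\,dx:\ u\in H^1(D),\ u\ge0,\ u=\sigma(t)\text{ on }\Gamma\Big\}.
\end{equation}
This function is continuous on $M$. The filled region, the dry region and the front are
\[
\Omega_t=\{u_t>0\},\qquad Z_t=M\setminus\Omega_t,\qquad \Sigma_t=\partial\Omega_t .
\]
Fronts may merge, meet the walls and enclose dry regions.

\subsection{Admissible moulds}

We call a mould \emph{admissible} if it has the following unique continuation property.

\textbf{(UC)} \emph{If $O\subset M$ is open, connected and meets $\Gamma$, and $v$ is harmonic in $O$ with zero trace on $O\cap\Gamma$, then $v=0$.}

Such a $v$ has zero pressure and zero flux on the gate, so its extension by zero across a small piece of $\Gamma$ is still a solution. Thus (UC) holds whenever, for some extension of $K$, a solution that vanishes on an open subset of a connected open set vanishes throughout it. There are two principal cases.
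\begin{itemize}
\item \textbf{Every mould with $d=2$ is admissible}, by~\cite{Aless}.
\item \textbf{Every mould with piecewise Lipschitz $K$ is admissible.} By this we mean that $K$ extends to a neighbourhood of $M$ in which, outside a closed set of zero $(d-1)$-dimensional measure, each point has a neighbourhood cut by a Lipschitz graph into two connected parts on which $K$ is Lipschitz. Unique continuation holds in each part~\cite{GL}. A solution vanishing on one part also solves the equation whose coefficient is the Lipschitz extension from the other, so it vanishes on both. The exceptional set is too small to disconnect an open set.
\end{itemize}
Admissibility places no condition on $\phi$.

\subsection{Forward operator and observation model}

Let $V_t=H^1_0(\Omega_t\setminus\Gamma)$. For Lipschitz $g$, let $p_t^g\in H^1_0(\Omega_t)$ be harmonic in $\Omega_t\setminus\Gamma$ and equal to $g$ on $\Gamma$, and set
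\[
\Lambda_t(g,h)=E(p_t^g,p_t^h).
\]
The pressure at time $t$ is $p_t^{a(t)}$. We observe only the resulting flux distribution on the gate,
\begin{equation}\label{eq:obs}
y_t=\Lambda_t\big(a(t),\cdot\big).
\end{equation}
For smooth solutions, $y_t(h)=\int_\Gamma h\,K\nabla p\cdot n\,dS$.

\section{Online Identification}\label{sec:ident}

We first describe the input, and then what it reveals.

\subsection{Gate-pressure dither}\label{sec:dither}

Divide $[0,T]$ into finitely many control intervals. Let $a_0$ be any deterministic nominal schedule that is constant in time on each of them, and fix an amplitude $0<\delta<\min a_0$. The \emph{patterns} are the monomials on $\R^d$, each multiplied by a positive constant so that it and its gradient are bounded by $\delta/2$ on a ball containing $\Gamma$.

For $k=1,2,\dots$, draw a time $s_k$ uniformly from $[0,T]$ and a pattern $g_k$ from a fixed law that gives every pattern positive probability. All draws are independent. With $\varepsilon_k=T/k!$ and $t_k=s_k+2\varepsilon_k$, the $k$-th \emph{probe} is the interval $[s_k,t_k)$, with halves
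\[
I_k^+=[s_k,s_k+\varepsilon_k),\qquad I_k^-=[s_k+\varepsilon_k,t_k).
\]
Put $b(t)=\pm g_k$ if $t\in I_k^\pm$ and $k$ is the largest index whose probe contains $t$. Put $b(t)=0$ if there is no such index. On each control interval let $\bar b$ be the time average of $b$. The schedule applied is
\begin{equation}\label{eq:dither}
a=a_0+b-\bar b .
\end{equation}
The dither uses no knowledge of the mould. We have $|a-a_0|\le\delta$, and $a$ and $a_0$ have the same integral over every control interval. By the average-pressure theorem, or directly by~\eqref{eq:obst}, the filled region at each control instant is exactly the nominal one.

Since $\sum_{j>k}\varepsilon_j=o(\varepsilon_k)$, we have $b=\pm g_k$ on all but a fraction $o(1)$ of $I_k^\pm$. Also, with probability one,
\begin{equation}\label{eq:dense}
\{s_k: g_k=g\}\text{ is dense in }[0,T]\text{ for every pattern }g .
\end{equation}

\subsection{Identifiability of the filled region}

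Theorem~\ref{thm:main} establishes the following. \textit{Fill an admissible mould once with the schedule~\eqref{eq:dither}. With probability one, another admissible mould produces the same gate flux up to time $t$ if and only if the two regions filled at time $t$, with their permeabilities and porosities, differ by a change of variables fixing the gate.}

The competing mould may be chosen with full knowledge of the dither. If the true coefficients are continuous almost everywhere, randomness is unnecessary, and any one realisation satisfying~\eqref{eq:dense} works for all such moulds. For isotropic permeabilities, Corollary~\ref{cor:iso} removes the change of variables.

The argument has three steps. First, the rapid switching reveals the whole form $\Lambda_t$ at every time. Second, consider the thin shell swept out during a probe $[s,t)$. For $s<r<t$, the operator
\[
(\Lambda_r-\Lambda_t)(\Lambda_s-\Lambda_t)^{-1}
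\]
is known from the data. In the limit of short probes it acts as multiplication by a function on the front, namely the relative position of $\Sigma_r$ within the shell. Third, the dither makes this position vary along the front, and does so richly enough to generate every function there. The data then determine the integral of any product of pressure fields against the pore volume, and this determines the mould.

\section{Illustrative Examples}\label{sec:ex}

\subsection{Race tracking in a fork geometry}

Consider the planar fork of~\cite{Wright}, with its gates taken to be short boundary segments. There, six race-tracking strengths in known regions are estimated from twelve pressure sensors. Under~\eqref{eq:dither}, Corollary~\ref{cor:iso} shows that the exact gate flux alone determines an arbitrary bounded, uniformly positive scalar permeability and porosity wherever the resin has been, together with the current front. The number, shape and strength of the channels need not be specified. The same holds for a three-dimensional part with piecewise Lipschitz permeability.

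Conversely, a channel along the top of the fork has no effect on the data until resin enters it. The late detection of such channels reported in~\cite{Wright} is therefore partly intrinsic.

\subsection{A uniformly pressurised gate}

Spatial variation of the gate pressure cannot be omitted. Let $D=(0,1)^2$, $\Gamma=\{0\}\times[0,1]$, $\phi=1$ and $K=\operatorname{diag}(1,k)$. Under any spatially uniform schedule the front lies at $x_1=X:=\sqrt{2\sigma(t)}$ while $X<1$. The pressure is $a(t)(1-x_1/X)$, so the data do not depend on $k$. However, for $g=\cos\pi x_2$,
\[
\Lambda_t(g,g)=\tfrac{\pi}{2}\sqrt k\,\coth(\pi\sqrt k\,X)
\]
is strictly increasing in $k$. Changes of variables fixing the gate preserve $\Lambda_t$, so these moulds are inequivalent.

\section{Conclusion}\label{sec:con}

This paper characterises what can be learned online from one RTM filling. A small dither, which does not alter the nominal fronts at the control instants, makes the gate flux a complete description of the filled region up to a change of variables. No parameterisation of the preform is needed, and no regularity of the front is assumed.

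There are three caveats. The theorem assumes exact data and gives no stability estimate. It uses infinitely many gate patterns and arbitrarily fast switching, which idealise a finely segmented gate and rely on the quasi-static model. Finally, for $d\ge3$ we do not know whether (UC) can be weakened. The resolution attainable with finitely many patterns and noisy data is the natural next question.

\appendix
\section{Proof of the single-filling theorem}\label{app}

Objects belonging to a second mould carry a tilde.

\begin{theorem}[Identification from a single filling]\label{thm:main}
Let $(D,K,\phi)$ be an admissible mould and let $a$ be the schedule~\eqref{eq:dither}. With probability one, the following are equivalent for every admissible mould $(\wt D,\wt K,\wt\phi)$ filled with the same schedule, and every $t\in(0,T]$.
\begin{enumerate}
\item[(i)] $y_r=\wt y_r$ for almost every $r\in(0,t)$.
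\item[(ii)] There is a locally bi-Lipschitz homeomorphism $F:\Omega_t\to\wt\Omega_t$, equal to the identity on $\Gamma$, such that
\begin{equation}\label{eq:gauge}
\wt K\circ F=\frac{DF\,K\,DF^{T}}{|\det DF|},\qquad \wt\phi\circ F=\frac{\phi}{|\det DF|}\qquad\text{a.e. in }\Omega_t .
\end{equation}
\end{enumerate}
In that case $F(\Omega_r)=\wt\Omega_r$ for all $r\le t$. If $K$ and $\phi$ are continuous almost everywhere, the conclusion holds for every realisation satisfying~\eqref{eq:dense}.
\end{theorem}

We use the maximum principle and the Caccioppoli, Harnack, local boundedness and H\"older estimates for measurable coefficients~\cite[Ch.~8]{GT}. Flattening a wall and reflecting evenly preserves this class of equations, so local arguments may treat wall points as interior points. Lipschitz values on $\Gamma$ are attained H\"older continuously, since $\Gamma$ has uniformly positive capacity density. From the theory of obstacle problems~\cite{KS} we use that $Lu_t=\phi\chi_t$ in $M\setminus\Gamma$ with $\one_{\Omega_t}\le\chi_t\le1$, and that $u_t$ depends monotonically, and continuously in the supremum norm, on $\sigma(t)$.

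We also use Caffarelli's regularity theorem~\cite{Caf}, in the following form for global solutions.

\textbf{(C)} \emph{Let $U\ge0$ solve $\nabla\cdot(K_0\nabla U)=\phi_0\one_{\{U>0\}}$ in $\R^d$ with constant coefficients, and let $0\in\partial\{U>0\}$. Suppose $\{U=0\}$ fills at least a fraction $\kappa>0$ of $B_1$. Then in some ball $B_\lambda$ the set $\{U>0\}$ is the region above a $C^{1,\alpha}$ graph. The numbers $\lambda,\alpha$ and the norm of the graph depend only on $\kappa$, $d$ and the coefficient bounds.}

Decreasing $\lambda$, we may assume that $\lambda<1$ and that $\{U=0\}$ fills at least a quarter of $B_\lambda$. If the density hypothesis holds in every large ball $B_R$, rescaling (C) shows that $\{U>0\}$ is a half-space. Then $U$ is a multiple of the squared distance to its complement.

\subsection{Properties of the flow front}

We have $\Omega_t=\bigcup_{r<t}\Omega_r$. Hence $\bigcup_{r<t}V_r$ is dense in $V_t$, and $p_t^g\in H^1(D)$ is left-continuous in $t$. Since $p_s^g-p_t^g\in V_t$ for $s\le t$,
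\begin{equation}\label{eq:gram}
E(p_s^g,p_t^h)=\Lambda_t(g,h),\qquad s\le t .
\end{equation}
For $g\ge0$, the function $p_t^g$ is subharmonic in $M\setminus\Gamma$. Let $\omega_t^g\ge0$ be its Riesz measure, which is the flux through $\Sigma_t$, and extend this definition linearly in $g$. Then $|\omega_t^g|\le\|g\|_{L^\infty(\Gamma)}\,\omega^1_t$, and
\begin{equation}\label{eq:omega}
\int v\,d\omega_t^g=\Lambda_t(g,h)-E(p_t^g,v)
\end{equation}
whenever $v\in H^1(D)$ is continuous near $\Sigma_t$ and $v=h$ on $\Gamma$. In particular, $\omega_t^g(M)=\Lambda_t(g,1)$, and $\omega^g_t$ is weakly left-continuous in $t$.

Every component of $\Omega_t$ meets $\Gamma$, by the maximum principle. We shall use (UC) as follows. Suppose $v$ is harmonic in $\Omega_t\setminus\Gamma$ and vanishes on $\Gamma$. Its \emph{flux} is the functional $g\mapsto E(v,\zeta g)$, where $\zeta$ is a cut-off supported in $\Omega_t$ and equal to one near $\Gamma$. This equals $E(v,p_r^g)$ for $r<t$, and also for $r=t$ if $v\in H^1(D)$. Polynomials are dense in $H^1(D)$. So if the flux vanishes on all patterns, $v$ is harmonic in $\Omega_t$, and therefore $v=0$ there.

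Growth estimates of the kind in part (a) below are due to Blank and Hao~\cite{BH1}. We include a short proof.

\begin{lemma}[Front geometry]\label{lem:front}
Let $0<s<t$.
\begin{enumerate}
\item[(a)] If $x\in\Sigma_t$, then $C^{-1}R^2\le\sup_{B_R(x)}u_t\le CR^2$ for small $R$, and $\Omega_t$ has positive lower density at $x$. When $B_{4R}(x)\subset D$, the estimate holds with $C$ depending only on $d$ and the coefficient bounds. Consequently $|\Sigma_t|=0$ and $\chi_t=\one_{\Omega_t}$ a.e.
\item[(b)] $\overline\Omega_s\subset\Omega_t$.
\item[(c)] As measures, $\phi\one_{\Omega_t\setminus\Omega_s}\,dx=\int_s^t\omega_r^{a(r)}\,dr$. Also $|\Omega_s|\to0$ as $s\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is $\kappa_0>0$ such that, if $z\ge0$ is continuous and $H^1$ in $B_R$, with $Lz=\phi$ on $\{z>0\}$, then
\begin{equation}\label{eq:dead}
z\le\kappa_0R^2\text{ in }B_R\quad\Longrightarrow\quad z=0\text{ in }B_{R/2}.
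\end{equation}
To see this, scale to $R=1$ and put $m(r)=\sup_{B_r}z$. Testing with $\zeta^2z$ gives $\int\phi\zeta^2z\le C\int z^2|\nabla\zeta|^2$. The $L^1$ to $L^\infty$ estimate for subsolutions then gives $m(r')\le C(r-r')^{-d-2}m(r)^2$ for $r'<r$. Iteration over the radii $\frac12+2^{-j}$ proves~\eqref{eq:dead}.

(a) The upper bound is Harnack's inequality with a bounded right-hand side. The lower bound is~\eqref{eq:dead}. Together with the H\"older estimate they give a ball of radius comparable to $R$ in $\Omega_t\cap B_{2R}(x)$. Thus $\Sigma_t$ contains no density point of $Z_t$, and is null. In the interior of $Z_t$ we have $\chi_t=0$.

(b) Choose $\beta>0$ with $\sigma(t)\ge(1+\beta)\sigma(s)$. The function $((1+\beta)u_s-u_t)_+$ is subharmonic and vanishes on $\Gamma$, so it is zero. Hence $w=u_t-u_s$, which is harmonic in $\Omega_s\setminus\Gamma$, satisfies $w\ge\beta u_s$.

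Suppose $x\in\Sigma_s$ and $u_t(x)=0$. Put $A(R)=\sup_{\Omega_s\cap B_R(x)}u_s/w\le1/\beta$. For $0<\beta'<1$, the function $z=(u_s-(1-\beta')A(R)w)_+$ satisfies $Lz=\phi$ on $\{z>0\}$, and $z\le\beta'u_s\le\beta'CR^2$ in $B_R(x)$. For a fixed small $\beta'$, \eqref{eq:dead} gives $A(R/2)\le(1-\beta')A(R)$. Therefore $u_s\le A(R)u_t=o(R^2)$ in $B_R(x)$, contradicting (a).

(c) The function $w$ is also subharmonic in $\Omega_t\setminus\Gamma$ and belongs to $H^1_0(\Omega_t)$. With $h=\sigma(t)-\sigma(s)$, the maximum principle gives
\begin{equation}\label{eq:sandwich}
p_s^h\le u_t-u_s\le p_t^h .
\end{equation}
The same bounds hold for $\int_s^tp_r^{a(r)}dr$. The two expressions therefore differ by at most $a_{\max}(t-s)(p_t^1-p_s^1)$. Summing this estimate over a fine partition gives $u_t-u_s=\int_s^tp_r^{a(r)}dr$, and applying $L$ proves the formula. The last claim follows from~\eqref{eq:dead}, since $u_s\le a_{\max}s$.
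\end{proof}

For $\tau\in(0,T]$, let $c=c(\tau)$ be the value of $a_0-\bar b$ just before $\tau$. Both $c$ and $c\pm g$ are strictly positive on $\Gamma$, for every pattern $g$. A \emph{probing sequence at $\tau$ with pattern $g$} is a sequence of probes, relabelled $[s_n,t_n)$, that have pattern $g$ and satisfy $t_n<\tau$ and $s_n\to\tau$.

\begin{lemma}[Recovery of the gate response]\label{lem:Lambda}
If~\eqref{eq:dense} and (i) hold, then $\Lambda_\tau=\wt\Lambda_\tau$ for all $0<\tau\le t$.
\end{lemma}

\begin{proof}
By~\eqref{eq:dense} there is a probing sequence at $\tau$ with any given pattern $g$. By left-continuity, the mean of $y_r(h)$ over $I_n^\pm$ tends to $\Lambda_\tau(c\pm g,h)$. Subtracting determines $\Lambda_\tau(g,h)$. Every Lipschitz function is an $H^1$ limit of polynomials on a ball containing both cavities, which proves the claim.
\end{proof}

\subsection{An algebra of functions on the front}

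Fix $\tau$ with $Z_\tau\neq\emptyset$, and write $\omega_r=\omega_r^{c}$. Since $\Sigma_\tau$ may be irregular, we describe functions on it by approaching from inside. The construction is a version of the Wiener algebra of potential theory~\cite{CC}.

For $r<\tau$ and $v\in C(\Sigma_r)$, let $H_rv$ be the harmonic function in $\Omega_r\setminus\Gamma$ with values $0$ on $\Gamma$ and $v$ on $\Sigma_r$. For continuous $v\in H^1_0(M\setminus\Gamma)$, it is $v$ minus its $E$-orthogonal projection onto $V_r$. The general case follows by uniform approximation. The operator $H_r$ is positive, and $H_r1\le1$. Since $p_r^g-p_s^g\in V_r$, formula~\eqref{eq:omega} gives
\begin{equation}\label{eq:tower}
\int v\,d\omega_r^g=\int H_rv\,d\omega_s^g,\qquad s<r .
\end{equation}
If $s<s'<\tau$, and $w\ge0$ is harmonic in $\Omega_{s'}\setminus\Gamma$ and vanishes on $\Gamma$, then
\begin{equation}\label{eq:harnack}
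\sup_{\Omega_s}w\le C_{s,s'}\int w\,d\omega_s .
\end{equation}
Indeed, it suffices to bound $w$ on the compact set $\Sigma_s$. Each of the finitely many components $O$ of $\Omega_{s'}$ has $\omega_s(O)>0$. Otherwise $p_s^c$ would be harmonic in the connected set $O\setminus\Gamma$, positive near $\Gamma$ and zero near $\partial O\neq\emptyset$. Harnack's inequality now gives~\eqref{eq:harnack}.

Let $\cH$ be the space of bounded functions in $H^1_{\rm loc}(\Omega_\tau)$ that are harmonic in $\Omega_\tau\setminus\Gamma$ and vanish on $\Gamma$. For bounded continuous $v$ on $\Omega_\tau$, put
\[
\|v\|^2=\limsup_{r\uparrow\tau}\int v^2\,d\omega_r .
\]
Let $\cA$ consist of those $v$ for which $\|v-v^\natural\|=0$ for some $v^\natural\in\cH$. By~\eqref{eq:tower} and~\eqref{eq:harnack}, $v^\natural=\lim_{r\uparrow\tau}H_rv$. So $v\mapsto v^\natural$ is positive and does not increase the supremum norm. For $v\in\cA$, define
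\[
\ell_v(g)=\lim_{r\uparrow\tau}\int v\,d\omega_r^g .
\]
For $v\in\cH$ the integral is independent of $r$, and $-\ell_v$ is the flux of $v$. In general $\ell_v=\ell_{v^\natural}$, and $|\ell_v(g)|\le C_g\|v\|$.

\begin{lemma}[Front algebra]\label{lem:alg}\leavevmode
\begin{enumerate}
\item[(a)] For $w\in\cH$, the functions $H_r(w^2)\ge w^2$ increase to some $\widehat w\in\cH$ as $r\uparrow\tau$. The function $e_w=\widehat w-w^2\ge0$ satisfies $\int e_w\,d\omega_r\to0$.
\item[(b)] $\cA$ is a uniformly closed algebra containing the constants and $p_t^h$ for all $t\ge\tau$. The seminorm $\|\cdot\|$ comes from the form $\langle v,w\rangle=\ell_{vw}(c)$.
\item[(c)] If $v_j\in\cA$ is Cauchy for $\|\cdot\|$, and $\ell_{v_j}(g)\to0$ for every pattern $g$, then $\|v_j\|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim holds because $w^2$ is bounded and subharmonic. By~\eqref{eq:tower}, $\int w^2d\omega_r$ increases to $\int\widehat w\,d\omega_s$, which does not depend on $s$. This gives the second claim.

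(b) By (a), $w^2\in\cA$ for $w\in\cH$, so polarisation shows that $\cA$ is an algebra. It is uniformly closed because $\cH$ is, and $v\mapsto v^\natural$ is a contraction. By~\eqref{eq:gram} and~\eqref{eq:omega},
\begin{equation}\label{eq:pmoment}
\int p_t^h\,d\omega_r^g=(\Lambda_r-\Lambda_t)(g,h),\qquad r<t .
\end{equation}
Left-continuity now gives $\|p_\tau^1\|=0$, and hence $\|p_\tau^h\|=0$ for all $h$. It remains to note that $1-p_\tau^1$ and $p_t^h-p_\tau^h$ lie in $\cH$.

(c) We may assume $v_j\in\cH$. By the proof of (a), $\int(v_j-v_k)^2d\omega_r\le\|v_j-v_k\|^2$ for every $r<\tau$. Apply~\eqref{eq:harnack} to $H_{s'}|v_j-v_k|$. This shows that $v_j$ converges locally uniformly in $\Omega_\tau$, and hence in $H^1_{\rm loc}$. The limit has zero flux, so it vanishes by (UC). Letting $k\to\infty$ with $r$ fixed, and then $r\uparrow\tau$, gives $\|v_j\|\le\limsup_k\|v_j-v_k\|$, which tends to zero.
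\end{proof}

Suppose now that two admissible moulds have $\Lambda_r=\wt\Lambda_r$ for $r\le\tau$. We call $(v,\wt v)\in\cA\times\wt\cA$ \emph{matched} if $\ell_v=\wt\ell_{\wt v}$. We call $(m,\wt m)\in\cA\times\wt\cA$ a \emph{multiplier} if $(mv,\wt m\wt v)$ is matched whenever $(v,\wt v)$ is. The multipliers form a uniformly closed unital algebra. The pair $(1,1)$ is matched, so every multiplier is matched. The main task is to prove the converse.

\subsection{Multipliers from thin shells}

Let $s<t<\tau$, and consider the shell $O=\Omega_t\setminus\overline\Omega_s$. Let $S$ denote harmonic replacement in $O$, so that $Sv$ is harmonic in $O$ and $Sv-v\in H^1_0(O)$. By Lemma~\ref{lem:front}(b), there is a Lipschitz cut-off $0\le\zeta\le1$ with compact support in $\Omega_t$ and $\zeta=1$ on $\overline\Omega_s$. For $w\in\cH$, define
\[
\theta=S\zeta,\qquad \Theta w=S(\zeta w).
\]
Note that $\Sigma_r\subset O$ for $s<r<t$.

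\begin{lemma}[Shell identity]\label{lem:shell}
If $(w,\wt w)\in\cH\times\wt\cH$ is matched, then $\int\Theta w\,d\omega_r^g=\int\wt\Theta\wt w\,d\wt\omega_r^g$ for all $r\in(s,t)$ and all $g$.
\end{lemma}

\begin{proof}
Give $V_t$ the inner product $E$, and let $Y$ be the orthogonal complement of $V_s+H^1_0(O)$. It contains $\Theta w$ and the functions $Jh=p_t^h-p_s^h$.

We claim that the functions $Jh$ are dense in $Y$. If $z\in Y$ is orthogonal to them, then $E(z,p_s^h)=0$ for all $h$. By (UC), $z=0$ in $\Omega_s$. Now a Sobolev function has Lebesgue points quasi-everywhere, and it belongs to $H^1_0(O)$ if its precise representative vanishes quasi-everywhere outside $O$~\cite[Theorems 6.2.1 and 9.1.3]{AH}. By the density statement in Lemma~\ref{lem:front}(a), $z$ vanishes quasi-everywhere on $\overline\Omega_s$. Thus $z\in H^1_0(O)\cap Y=\{0\}$.

By~\eqref{eq:gram}, and since $\Theta w=w$ in $\Omega_s$,
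\[
E(Jh-\Theta w,Jh-\Theta w)=(\Lambda_s-\Lambda_t)(h,h)-2\ell_w(h)+E(\Theta w,\Theta w).
\]
The terms that depend on $h$ are the same for both moulds. A minimising sequence $h_j$ for them therefore satisfies both $Jh_j\to\Theta w$ and $\wt Jh_j\to\wt\Theta\wt w$. Finally,
\[
\int\Theta w\,d\omega_r^g=-\lim_jE(p_r^g,Jh_j)=\lim_j(\Lambda_r-\Lambda_t)(g,h_j),
\]
and the same formula holds in the second mould.
\end{proof}

For a probing sequence at $\tau$, let $O_n,\theta_n,\Theta_n$ be the objects associated with $s_n<t_n$.

\begin{lemma}[Thin-shell limit]\label{lem:limit}
Along a subsequence, there are $\vartheta^\pm\in\cH$ such that, for all $w\in\cH$ and all $h$,
\begin{equation}\label{eq:limit}
\lim_n\frac1{\varepsilon_n}\int_{I_n^\pm}\!\int\Theta_nw\,d\omega_r^h\,dr
=\lim_n\frac1{\varepsilon_n}\int_{I_n^\pm}\!\int\theta_nw\,d\omega_r^h\,dr=\ell_{\vartheta^\pm w}(h).
\end{equation}
For a subsequence common to both moulds, $(\vartheta^+,\wt\vartheta^+)$ and $(\vartheta^-,\wt\vartheta^-)$ are multipliers.
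\end{lemma}

\begin{proof}
The functions $\vartheta_n^\pm=\varepsilon_n^{-1}\int_{I_n^\pm}H_r\theta_n\,dr$ are harmonic in $\Omega_{s_n}\setminus\Gamma$, vanish on $\Gamma$, and take values in $[0,1]$. Along a subsequence they converge locally uniformly to some $\vartheta^\pm\in\cH$.

The operator $S$ is positive and fixes $1$, $w$ and $\widehat w$. For $x\in O_n$, the Cauchy--Schwarz inequality gives
\[
|\Theta_nw-\theta_nw|^2(x)=\big|S\big(\zeta(w-w(x))\big)(x)\big|^2\le S(w^2)(x)-w(x)^2\le e_w(x).
\]
By Lemma~\ref{lem:alg}(a), the two averages in~\eqref{eq:limit} differ by $o(1)$. The same argument for $H_r$, using $H_r1\le1$, gives $|H_r(\theta_nw)-wH_r\theta_n|^2\le e_w$ in $\Omega_r$. Fix $s<\tau$. For large $n$, \eqref{eq:tower} then shows that the second average equals
\[
\int\vartheta_n^\pm w\,d\omega_s^h+O\Big(\int\sqrt{e_w}\,d\omega_s\Big).
\]
Letting $n\to\infty$ and then $s\uparrow\tau$ proves~\eqref{eq:limit}. The last claim follows from Lemma~\ref{lem:shell}, after replacing a matched pair $(v,\wt v)$ by $(v^\natural,\wt v^\natural)$.
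\end{proof}

\subsection{Flatness of typical shells}

This subsection concerns only the first mould. It is the only place where randomness is used beyond~\eqref{eq:dense}. For a probing sequence at $\tau$ with pattern $g$, put
\[
\nu_n=\varepsilon_n^{-1}\phi\one_{O_n}\,dx,\qquad s_n'=s_n+\varepsilon_n .
\]
Let $\nu_n^+$ and $\nu_n^-$ be the restrictions of $\nu_n$ to $\Omega_{s_n'}$ and $Z_{s_n'}$. By Lemma~\ref{lem:front}(c),
\begin{equation}\label{eq:nu}
\nu_n^\pm=\frac1{\varepsilon_n}\int_{I_n^\pm}\omega_r^{c\pm g}\,dr+o(1)\quad\text{in total variation}.
\end{equation}
In particular $\nu_n\to2\omega_\tau^c$ weakly.

Fix Borel representatives of $K$ and $\phi$ on $\R^d$ that satisfy their bounds everywhere, and set
\[
\osc(x,R)=\sup_{R'\le R}\frac1{|B_{R'}|}\int_{B_{R'}(x)}\big(|K-K(x)|+|\phi-\phi(x)|\big),\qquad\kappa=2^{-d-3}.
\]
A sequence $x_n\in O_n$, defined along a subsequence, is \emph{good} if
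\begin{itemize}
\item it converges to a point $x_0\in\Sigma_\tau\cap D$ at which $Z_\tau$ has upper density greater than $\kappa$, and
\item $\lim_{R\to0}\limsup_n\osc(x_n,R)=0$.
\end{itemize}
The probing sequence is \emph{regular} if, for any Borel sets $A_n\subset O_n$ with $\limsup_n\nu_n(A_n)>0$, there is a good sequence with $x_n\in A_n$. Subsequences of regular sequences are regular.

\begin{lemma}[Existence of regular sequences]\label{lem:regular}
With probability one, for almost every $\tau$ and every pattern $g$, there is a regular probing sequence at $\tau$ with pattern $g$. If $K$ and $\phi$ are continuous a.e., this holds whenever~\eqref{eq:dense} does.
\end{lemma}

\begin{proof}
\emph{Density.} Let $t^*(x)=\inf\{t:x\in\Omega_t\}$ on $\Omega_T$, and $t^*=T$ on $Z_T$. For $0<\tau<T$ we have $Z_\tau=\{t^*\ge\tau\}$, and $t^*=\tau$ on $\Sigma_\tau$. We claim that, for a.e.\ $x\in D$, the set $\{t^*\ge t^*(x)\}$ has upper density at least $2\kappa$ at $x$.

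Otherwise there are $R_0>0$ and a set $A$ of positive measure at whose points this density is less than $2\kappa$ for all radii below $R_0$. Choose a ball $B$ of radius $R<R_0/2$ with $|A\cap B|\ge|B|/2$. Choose $x\in A\cap B$ with $t^*(x)$ at most a median of $t^*$ on $A\cap B$. Then $\{t^*\ge t^*(x)\}\cap B_{2R}(x)$ has measure at least $|B|/4=2\kappa|B_{2R}|$, a contradiction.

By Lemma~\ref{lem:front}(c), a Lebesgue null set is $\omega^1_\tau$-null for a.e.\ $\tau$. So, for a.e.\ $\tau$, $\omega_\tau^1$-almost every point satisfies the requirement on $x_0$. If $\limsup\nu_n(A_n)>0$, the restrictions of $\nu_n$ to $A_n$ have a non-zero subsequential limit bounded by $2\omega_\tau^c$. Its support contains such a point $x_0$, which is then a limit of points $x_n\in A_n$.

If the coefficients are continuous a.e., we may also take $x_0$ to be a point of continuity. The sequence $x_n$ is then good, which proves the second assertion.

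\emph{Oscillation.} In general $\osc(\cdot,R)\to0$ boundedly a.e. Choose $R_j\downarrow0$ such that $\Phi=\sum_j2^j\osc(\cdot,R_j)$ lies in $L^1(D)$. It suffices to find a probing sequence with $\sup_n\int\Phi\,d\nu_n<\infty$. Indeed, we may then replace $A_n$ above by $A_n\cap\{\Phi\le N\}$ for a large $N$, and on this set $\osc(\cdot,R_j)\le2^{-j}N$.

Return to the original numbering of the probes. Let $\Omega^{(k)}_t$ be the filled regions for the schedule built from the first $k-1$ probes only. Extend that schedule past $T$ by its last nominal value, and put $\Omega^{(k)}_t=\emptyset$ for $t\le0$. On $[0,T]$ its cumulative pressure differs from $\sigma$ by $O(\varepsilon_k)$. By comparison, there is a deterministic $C$ such that, whenever $t_k\le T$,
\[
\int\Phi\,d\nu_k\le X_k(s_k),\qquad X_k(s):=\frac1{\varepsilon_k}\int_{\Omega^{(k)}_{s+C\varepsilon_k}\setminus\Omega^{(k)}_{s-C\varepsilon_k}}\Phi\phi\,dx .
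\]
The function $X_k$ is independent of $(s_k,g_k)$. By Fubini's theorem, $\int_0^TX_k\,ds\le C_1:=2C\int_D\Phi\phi$. Thus $|\{X_k>N\}|\le C_1/N$.

Fix a pattern $g$ and an integer $N$. Call $k$ \emph{acceptable} if $g_k=g$ and $X_k(s_k)\le N$. Let $Q\subset[0,T]$ be a finite union of closed intervals with rational endpoints and $|Q|>C_1/N$. Given the earlier draws, the probability that $k$ is acceptable and $s_k\in Q$ is bounded below by a positive constant. Almost surely this therefore happens infinitely often, simultaneously for all $g$, $N$ and $Q$.

The closed set of limit points of the acceptable $s_k$ thus meets every such $Q$, so its complement has measure at most $C_1/N$. All but countably many of these limit points are approached from the left. Almost every $\tau$ lies in the closure of only finitely many probes, since $\sum\varepsilon_k<\infty$. Taking the union over $N$ completes the proof.
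\end{proof}

We measure the local thickness of the shell by
\[
\rho_n(x)=\dist(x,\Omega_{s_n})+\dist(x,Z_{t_n}),
\]
and put $\gamma=a_{\min}/a_{\max}$. The \emph{blow-up} along a good sequence is the rescaling $x\mapsto x_n+\varrho_nx$, where $\varrho_n=\rho_n(x_n)$. The propagation of density across scales in the next proof follows the idea of~\cite{Caf,BH2}.

\begin{lemma}[Blow-up]\label{lem:blow}
Along a subsequence of any good sequence, there are an affine function $\eta$ with $|\nabla\eta|=1$ and $0\le\eta(0)\le1$, and a number $B\in[\gamma/2,1]$, such that the following hold in the blow-up.
\begin{enumerate}
\item[(a)] The coefficients converge in $L^1_{\rm loc}$ to constants.
\item[(b)] The sets $\Omega_{s_n},\Omega_{s_n'},\Omega_{t_n}$ converge to $\{\eta>1\},\{\eta>B\},\{\eta>0\}$, in the sense that the distances to them and to their complements converge locally uniformly.
\item[(c)] In the slab $\{0<\eta<1\}$, we have $\rho_n/\varrho_n\to1$ and $\theta_n\to\eta$ locally uniformly.
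\end{enumerate}
\end{lemma}

\begin{proof}
Since $x_0\in\Sigma_\tau$, we have $\varrho_n\to0$. We may assume that $K(x_n)\to K_0$ and $\phi(x_n)\to\phi_0$, which gives (a). Let $r_n$ be any one of $s_n,s_n',t_n$. The closed ball of radius $\varrho_n$ about $x_n$ meets both $\overline\Omega_{s_n}$ and $Z_{t_n}$, so it contains a point $x_n'\in\Sigma_{r_n}$.

\emph{Compactness.} Let $R_n\to0$ with $R_n\ge\varrho_n$, and rescale about $x_n'$ by $R_n$. The coefficients again converge to $K_0,\phi_0$ in $L^1_{\rm loc}$. By Lemma~\ref{lem:front}(a), a subsequence of $R_n^{-2}u_{r_n}(x_n'+R_n\,\cdot)$ converges locally uniformly, and weakly in $H^1_{\rm loc}$, to some $U\ge0$ with $0\in\partial\{U>0\}$. It solves $\nabla\cdot(K_0\nabla U)=\phi_0\chi$, where $\chi$ is the weak limit of the indicators of the filled regions.

We have $\chi=1$ on $\{U>0\}$. Also $\chi=0$ a.e.\ on $\{U=0\}$, since $U\in W^{2,2}_{\rm loc}$. Thus $\chi=\one_{\{U>0\}}$, and the indicators converge strongly in $L^1_{\rm loc}$. By~\eqref{eq:dead}, compact subsets of the interior of $\{U=0\}$ are eventually dry.

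\emph{Density at all scales.} Let $d_n(R)$ be the fraction of $B_R(x_n')$ occupied by $Z_{r_n}$, and take $\lambda$ from (C). There is $R_0>0$ such that, for large $n$ and $\varrho_n\le R\le R_0$,
\[
d_n(R)\ge\kappa\quad\Longrightarrow\quad d_n(\lambda R)\ge\kappa .
\]
Otherwise compactness would give a global solution whose zero set has density at least $\kappa$ in $B_1$ and at most $\kappa<\frac14$ in $B_\lambda$, contradicting (C).

Choose $R_1\le R_0$ such that $Z_\tau$ has density greater than $\kappa$ in $B_{R_1}(x_0)$. Since $Z_\tau\subset Z_{r_n}$ and $x_n'\to x_0$, we have $d_n(R_1)\ge\kappa$ for large $n$. Iterating gives $d_n(R)\ge\kappa\lambda^d$ for $\varrho_n\le R\le R_1$. The limit $U$ at the scale $R_n=\varrho_n$ is therefore a half-space solution.

\emph{The three fronts.} Recentre at $x_n$. The three limiting half-spaces are nested, and hence parallel. The origin lies between the two outer planes, and its distances to them sum to one. This gives (b) with some $B\in[0,1]$, and also $\rho_n/\varrho_n\to1$ in the slab. The three limits are $q(\eta-1)_+^2$, $q(\eta-B)_+^2$ and $q\eta_+^2$, with the same $q>0$. By~\eqref{eq:sandwich},
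\[
u_{t_n}-u_{s_n'}\ge\varepsilon_na_{\min}\,p^1_{s_n'}\ge\gamma\,(u_{s_n'}-u_{s_n}).
\]
Pass to the limit and let $\eta\to\infty$. This gives $B\ge\gamma(1-B)$, so $B\ge\gamma/2$.

Finally, $0\le\theta_n\le1$, the function $\theta_n$ is subharmonic outside $\overline\Omega_{s_n}$, and $1-\theta_n$ is subharmonic in $\Omega_{t_n}$. Caccioppoli's inequality bounds the rescaled $\theta_n$ in $H^1_{\rm loc}$ of $\{\eta<1\}$ and of $\{\eta>0\}$, hence of $\R^d$. Any limit is $0$ for $\eta<0$, is $1$ for $\eta>1$, and is bounded and $K_0$-harmonic in the slab. The only such function equals $\eta$ in the slab. Interior H\"older estimates give (c).
\end{proof}

\begin{lemma}[The multipliers represent the flux]\label{lem:rep}
Let the probing sequence be regular, with pattern $g$, and let $\vartheta^\pm$ be as in Lemma~\ref{lem:limit}. Put
\begin{equation}\label{eq:mg}
m_g=\frac{1-\vartheta^+-\vartheta^-}{\max\{\vartheta^+-\vartheta^-,\ \gamma/4\}}\in\cA .
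\end{equation}
Then $\ell_w(g)=\langle m_g,w\rangle$ for all $w\in\cA$.
\end{lemma}

\begin{proof}
\emph{An averaging principle.} Let $\xi_n$ be uniformly bounded Borel functions on $O_n$. Suppose that, in every blow-up from Lemma~\ref{lem:blow}, they converge a.e.\ in the slab to a function $\xi(\eta)$ with $\int_0^1\xi\,d\eta\ge0$. We claim that
\begin{equation}\label{eq:avg}
\liminf_n\int\xi_nw\,d\nu_n\ge0\qquad\text{for all }0\le w\in\cH .
\end{equation}
We may assume $|\xi_nw|\le1$. By Lemma~\ref{lem:alg}(a) and~\eqref{eq:nu}, there are $N_n\to\infty$ with $N_n\int e_w\,d\nu_n\to0$. Put
\[
f_n=1+\xi_nw+\min\{N_ne_w,1\}\ge0 .
\]
In a blow-up, $w$ and $\widehat w$ converge along a subsequence, locally uniformly in $\{\eta>0\}$, to $K_0$-harmonic functions. The limit of $e_w$ is non-negative and superharmonic, so it is either everywhere positive or identically zero. In the first case $\liminf f_n\ge1$ in the slab. In the second, the limit $w_\infty$ of $w$ has a harmonic square, so it is a non-negative constant, and $\liminf f_n\ge1+w_\infty\xi$. In both cases, $\liminf f_n$ is bounded below by a non-negative function of $\eta$ whose mean is at least one.

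For fixed $R>2$ and $x\in O_n$, define
\[
G_n(x)=\int\frac{\one_{\{|x-x'|<R\rho_n(x')\}}}{\nu_n\big(B_{R\rho_n(x')}(x')\big)}\,f_n(x')\,d\nu_n(x').
\]
By Fubini's theorem, $\int G_n\,d\nu_n=\int f_n\,d\nu_n$. We estimate $G_n(x_n)$ in a blow-up. Restrict the integral to the cylinder of radius $R-2$ that crosses the slab and whose axis passes through the origin. At each point of this cylinder the indicator is eventually one. The ball in the denominator eventually has radius at most $R+1$, so it meets the slab within a cylinder of that radius. Fatou's lemma gives
\[
\liminf_nG_n(x_n)\ge q_R:=\Big(\frac{R-2}{R+1}\Big)^{d-1}.
\]
By regularity, $\nu_n(\{G_n<q_R-\beta\})\to0$ for every $\beta>0$. Since $G_n\ge0$, it follows that $\liminf\int f_n\,d\nu_n\ge q_R\lim\nu_n(M)$. Letting $R\to\infty$ proves~\eqref{eq:avg}.

\emph{Application.} We use~\eqref{eq:avg} with
\[
\xi_n=\pm(\theta_n-\tfrac12),\qquad \xi_n=(\theta_n-\tfrac12-\tfrac\gamma4)\one_{\Omega_{s_n'}},\qquad \xi_n=(\tfrac12-\theta_n)\one_{Z_{s_n'}} .
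\]
By Lemma~\ref{lem:blow}, the corresponding integrals $\int_0^1\xi\,d\eta$ are $0$, $(1-B)(\frac B2-\frac\gamma4)$ and $\frac12B(1-B)$. All are non-negative. By~\eqref{eq:limit} and~\eqref{eq:nu},
\begin{gather}
\ell_{(\vartheta^+-\frac12)w}(c+g)+\ell_{(\vartheta^--\frac12)w}(c-g)=0,\label{eq:balance}\\
\ell_{(\vartheta^+-\frac12-\frac\gamma4)w}(c+g)\ge0,\qquad \ell_{(\frac12-\vartheta^-)w}(c-g)\ge0 .\label{eq:signs}
\end{gather}
These hold for all non-negative $w\in\cA$, since $w^\natural\ge0$. By linearity, \eqref{eq:balance} holds for all $w\in\cA$.

In~\eqref{eq:signs}, take $w$ to be the negative part of $\vartheta^+-\frac12-\frac\gamma4$ and of $\frac12-\vartheta^-$, respectively. These functions lie in the closed algebra $\cA$. Since $c\pm g>0$, both have seminorm zero. Hence the denominator in~\eqref{eq:mg} differs from $\vartheta^+-\vartheta^-$ by a function of seminorm zero. Now rewrite~\eqref{eq:balance} as
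\[
\ell_{(\vartheta^+-\vartheta^-)w}(g)=\ell_{(1-\vartheta^+-\vartheta^-)w}(c),
\]
and replace $w$ by $w$ divided by that denominator.
\end{proof}

\subsection{Construction of the change of variables}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose (ii) holds. Composition with $F$ identifies $H^1_0(\wt\Omega_t)$ with $H^1_0(\Omega_t)$. It preserves the energy, integrals against the porosity, positivity, and values on $\Gamma$. For $r\le t$, the function $u_r$ is also the unique minimiser of~\eqref{eq:obst} within $H^1_0(\Omega_t)$, and likewise for $\wt u_r$. Hence $u_r=\wt u_r\circ F$. It follows that $F(\Omega_r)=\wt\Omega_r$ and $\Lambda_r=\wt\Lambda_r$, which gives (i).

For the converse, fix a realisation for which~\eqref{eq:dense} and the conclusion of Lemma~\ref{lem:regular} hold. This choice depends on neither $t$ nor the second mould. Assume (i). By Lemma~\ref{lem:Lambda}, $\Lambda_r=\wt\Lambda_r$ for $r\le t$.

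\emph{Step 1: matched pairs form an algebra.} Let $\tau<t$ be a time at which regular probing sequences exist for all patterns. Suppose $\Lambda_\tau(1,1)>0$, so that both dry regions are non-empty. For each pattern $g$, define $\wt m_g$ from $\wt\vartheta^\pm$ by~\eqref{eq:mg}. By Lemma~\ref{lem:limit} and the Weierstrass theorem, $(m_g,\wt m_g)$ is a multiplier.

The span of the $m_g$ is dense in $(\cA,\|\cdot\|)$. Indeed, suppose that a Cauchy sequence $v_j$ represents an element of the Hilbert completion orthogonal to every $m_g$. By Lemma~\ref{lem:rep}, $\ell_{v_j}(g)\to0$ for every pattern. By Lemma~\ref{lem:alg}(c), the element is zero.

Given a matched pair $(v,\wt v)$, we can therefore choose multipliers $(m_j,\wt m_j)$ with $\|m_j-v\|\to0$. Squares of multipliers are matched, so $\|\wt m_j-\wt m_k\|=\|m_j-m_k\|$. Moreover $\wt\ell_{\wt m_j-\wt v}=\ell_{m_j-v}\to0$. Lemma~\ref{lem:alg}(c), applied in the second mould, gives $\|\wt m_j-\wt v\|\to0$. For any other matched pair $(w,\wt w)$, we obtain
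\[
\ell_{vw}=\lim_j\ell_{m_jw}=\lim_j\wt\ell_{\wt m_j\wt w}=\wt\ell_{\wt v\wt w}.
\]

\emph{Step 2: equality of moments.} Let $s<t$. Let $P$ be a polynomial in finitely many of the functions $p_r^h$ with $s<r\le t$, and let $\wt P$ be the same polynomial in the $\wt p_r^{\,h}$. For $\tau<s$ as in Step 1, each pair $(p_r^h,\wt p_r^{\,h})$ is matched by~\eqref{eq:pmoment}. Hence $(P,\wt P)$ is matched. These functions are continuous on the closures of the regions filled at time $\tau$, so weak left-continuity gives
\[
\int P\,d\omega_\tau^{a(\tau)}=\int\wt P\,d\wt\omega_\tau^{a(\tau)} .
\]
This also holds when $\Lambda_\tau(1,1)=0$, since both measures then vanish. Integrating over $\tau\in(0,s)$ and using Lemma~\ref{lem:front}(c), we find
\begin{equation}\label{eq:moments}
\int_{\Omega_s}P\phi\,dx=\int_{\wt\Omega_s}\wt P\,\wt\phi\,dx .
\end{equation}

\emph{Step 3: the functions $p_t^h$ separate the points of $\Omega_t$.} Let $x\ne x'$. If $x\in\Gamma$, take $h=|\cdot-x|$ and use the strong maximum principle. If neither point is in $\Gamma$, choose small disjoint closed balls $N,N'\subset\Omega_t\setminus\Gamma$ about them whose removal disconnects no component of $\Omega_t$. At a wall, use half-balls in a chart.

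Let $\Xi(z)$ be the value at $x$ of the harmonic replacement of $z$ in $N$, minus the corresponding value for $x'$ and $N'$. This is a bounded functional on $H^1(D)$. Choose $v\in V_t$ with $E(v,z)=\Xi(z)$ for all $z\in V_t$. If no $p_t^h$ separates the two points, then $\Xi(p_t^h)=0=E(v,p_t^h)$ for all $h$. The space $V_t$ and the functions $p_t^h$ span a dense subspace of $H^1_0(\Omega_t)$, so $E(v,\cdot)=\Xi$ on $H^1_0(\Omega_t)$. By (UC), $v=0$ outside $N\cup N'$. Testing with a function equal to one near $N$ and zero near $N'$ gives $0=1$, a contradiction. The same argument applies in the second mould.

\emph{Step 4: the map $F$.} For $s<t$, consider
\[
\Pi_s:\ x\mapsto\big(p_r^h(x)\big)_{s<r\le t,\ h}.
\]
By Step 3, this embeds the compact set $\overline\Omega_s$ in a product of compact intervals. By~\eqref{eq:moments} and the Stone--Weierstrass theorem, the images of $\phi\one_{\Omega_s}dx$ under $\Pi_s$ and of $\wt\phi\one_{\wt\Omega_s}dx$ under $\wt\Pi_s$ are the same Radon measure. Its support is the range of either map. Hence $\wt\Pi_s^{-1}\circ\Pi_s$ is a homeomorphism between the closures of $\Omega_s$ and $\wt\Omega_s$ that preserves pore volume.

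These maps agree for different $s$, because the coordinates with $r=t$ determine them. By Lemma~\ref{lem:front}(b), they combine to give a homeomorphism $F:\Omega_t\to\wt\Omega_t$ with
\begin{equation}\label{eq:F}
F_*(\phi\,dx)=\wt\phi\,dx,\qquad F(\Omega_r)=\wt\Omega_r,\qquad p_r^h=\wt p_r^{\,h}\circ F\qquad(r\le t).
\end{equation}
The map $F$ fixes $\Gamma$ pointwise, since $p_t^h=h=\wt p_t^{\,h}$ there.

\emph{Step 5: the functions $p_r^h$, $r\le t$, span a dense subspace of $H^1_0(\Omega_t)$.} It suffices to show that the differences $p_t^h-p_r^h$ span a dense subspace of $V_t$. Let $v\in V_t$ be $E$-orthogonal to them. Then $E(v,p_r^h)=0$ for all $r\le t$ and all $h$. Let $v_r$ be the projection of $v$ onto $V_r$. The function $v-v_r$ is harmonic in $\Omega_r\setminus\Gamma$, vanishes on $\Gamma$ and has zero flux. By (UC), $v=v_r$ in $\Omega_r$.

Since $|v_r|\in V_r$, we obtain $E(|v|,p_r^{a(r)})=E(|v_r|,p_r^{a(r)})=0$. Integrating in $r$, as in Lemma~\ref{lem:front}(c), gives
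\[
\int_{\Omega_t\setminus\Omega_s}\phi|v|\,dx=-E(|v|,u_t-u_s)=0
\]
for all $0<s<t$. Hence $v=0$. The same holds in the second mould.

\emph{Step 6: the coefficients.} By~\eqref{eq:gram}, \eqref{eq:F} and Step 5, composition with $F$ is a bijection from $H^1_0(\wt\Omega_t)$ to $H^1_0(\Omega_t)$ that preserves both the energy and the porosity-weighted $L^2$ norm. It also preserves products. For bounded $v,z\in H^1_0(\Omega_t)$ we have
\[
2\int z\,K\nabla v\cdot\nabla v\,dx=2E(vz,v)-E(v^2,z),
\]
and likewise in the second mould. It follows that, for bounded $v\in H^1_0(\wt\Omega_t)$,
\[
\phi^{-1}K\nabla(v\circ F)\cdot\nabla(v\circ F)=\big(\wt\phi^{-1}\wt K\nabla v\cdot\nabla v\big)\circ F\qquad\text{a.e.}
\]
Take $v$ to be a linear function multiplied by a cut-off. This shows that $F$ is locally Lipschitz, and that $\phi^{-1}DF\,K\,DF^T=(\wt\phi^{-1}\wt K)\circ F$. By symmetry, $F^{-1}$ is locally Lipschitz too. The first identity in~\eqref{eq:F} now gives $\phi=|\det DF|\,\wt\phi\circ F$. Together these are~\eqref{eq:gauge}.
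\end{proof}

\begin{corollary}[Isotropic preforms]\label{cor:iso}
In Theorem~\ref{thm:main}, suppose that $K$ and $\wt K$ are scalar functions times the identity. Then (i) holds if and only if $\Omega_t=\wt\Omega_t$, with $K=\wt K$ and $\phi=\wt\phi$ a.e.\ in this set.
\end{corollary}

\begin{proof}
We must show that the map $F$ in (ii) is the identity. By~\eqref{eq:gauge}, $DF$ is a.e.\ a non-zero multiple of an orthogonal matrix. Let $O$ be a component of $\Omega_t$. Choose a small ball $B$, centred on $O\cap\Gamma$, with $B\cap\partial D\subset\Gamma$ and $B\cap D=B\cap\wt D\subset O$. Extend $F$ by the identity on $B\setminus M$.

The extension is injective, locally Lipschitz and a.e.\ conformal on the connected open set $(O\cap D)\cup B$. It is therefore $1$-quasiconformal. Such a map is real-analytic, being holomorphic or antiholomorphic for $d=2$ and a M\"obius transformation for $d\ge3$~\cite{IM}. It is the identity on an open subset, and hence everywhere.
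\end{proof}

\end{document}
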